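\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\F}{\mathcal{F}}

\title{Tight Round--Communication Trade-offs for\\ Weighted K-Center Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted $k$-center selects $k$ training points by minimizing their covering radius plus their total weight. Ramalingam, Awasthi and Kumar introduced this objective, gave a sequential $3$-approximation, and stated a factor of $14$ for data spread over $m$ machines. We determine the best polynomial-time factor in general metrics for every fixed number of rounds and every communication exponent, assuming $\mathrm{NP}\ne\mathrm{RP}$. Suppose that the machines hold $n$ points and upload $\mathrm{poly}(k,m,\log n)\cdot n^{\alpha}$ of them in each of $t\ge2$ rounds. The best factor is $5$ if $\alpha<1/t$, it is $4$ if $1/t\le\alpha<1/(t-1)$, and it is $3$ if $\alpha\ge1/(t-1)$. In particular, with summaries of size $\mathrm{poly}(k,m,\log n)$, no constant number of rounds does better than two, and the sequential guarantee is never recovered. In the remaining case of a single round, the best factor is $7$ for every $\alpha<1$.
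\end{abstract}

\section{Introduction}
A learner that can afford only $k$ labels should spend them on points that represent the data and that its current model finds hard. Ramalingam, Awasthi and Kumar~\cite{RAK23} express both goals in one objective: the covering radius of the selected set plus a multiple of its total margin score. They give a $3$-approximation on one machine. For larger datasets they let each machine send a summary to a coordinator, and they state a factor of $14$.

How far can these factors be lowered? The sequential factor cannot be lowered at all, by the hardness construction of Chuzhoy et al.~\cite{CGH05}. So the question concerns the parallel setting, where one might expect a little interaction to close the gap. To get a factor of $3$ it is enough to find a maximal set of well-separated points and a light neighbor of each, and two passes over a stream can do this with very little memory.

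We show that parallel rounds are much weaker than passes, and we find exactly what they can achieve. Suppose that $m$ machines hold $n$ points and upload $\mathrm{poly}(k,m,\log n)\cdot n^\alpha$ of them in each of $t$ rounds, where $t\ge1$ and $0\le\alpha<1$ are fixed. For every $\epsilon>0$, the factor $\rho(t,\alpha)+\epsilon$ is achievable in polynomial time, and $\rho(t,\alpha)-\epsilon$ is not unless $\mathrm{NP}=\mathrm{RP}$, where $\rho$ is given by the following table.

\begin{center}
\begin{tabular}{llcl}
\toprule
Rounds & Exponent & $\rho(t,\alpha)$ & Lower bound\\
\midrule
$t\ge2$ & $\alpha<1/t$ & $5$ & Theorem~\ref{thm:five}\\
$t\ge2$ & $1/t\le\alpha<1/(t-1)$ & $4$ & Theorem~\ref{thm:four}\\
$t\ge2$ & $\alpha\ge1/(t-1)$ & $3$ & sequential, after \cite{CGH05}\\
$t=1$ & $\alpha<1$ & $7$ & Theorem~\ref{thm:seven}\\
\bottomrule
\end{tabular}
\end{center}

For example, if $\alpha=1/5$, the best factors for $t=1,\dots,6$ are $7,5,5,5,4,3$. The third and fourth rounds gain nothing, while the fifth and sixth each gain exactly one.

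The lower bounds combine two obstacles. A few points are hidden so deeply that a protocol does not reach them in the available rounds. To serve these points without having found them, it must solve an NP-hard covering problem. In the proof of the factor $4$, the hidden points encode a satisfying assignment, so the reduction cannot even construct its own instance. It can nevertheless reproduce everything that the protocol sees.

Our contributions are as follows.
\begin{itemize}
\item Our main results are the multi-round lower bounds of $5$ and $4$. For every $t\ge2$, both the factors and the exponents $1/t$ and $1/(t-1)$ are best possible.
\item We give matching algorithms. Their approximation loss falls on the radius alone.
\item We complete the table with the one-round case, where $7$ replaces the factor $14$. We also show that the parallel algorithm of~\cite{RAK23}, as printed, needs a correction to have any bounded factor.
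\end{itemize}

\section{Previous Work}
{\bf Centers with weights.}
Ordinary $k$-center has a greedy $2$-approximation~\cite{Gon85}. Under a hard budget on the total weight, Hochbaum and Shmoys~\cite{HS86} obtain a factor of $3$ by moving separated points to their lightest neighbors. All our algorithms use this idea. Chuzhoy et al.~\cite[Theorem 4.1]{CGH05} prove that $3$ is optimal, by stacking the covering instances of Dinur, Guruswami, Khot and Regev~\cite{DGKR05}. Thejaswi~\cite{The26} transfers their bound to fair $k$-center. Our Lemmas~\ref{lem:cover} and~\ref{lem:graph} are versions of the constructions in~\cite{DGKR05,CGH05}. We prove them in the form we need and do not claim them as new.

{\bf Parallel and streaming algorithms.}
For ordinary $k$-center, one round of uploads gives a factor of $4$~\cite{MKC15}, and a factor of $2+\epsilon$ in bounded doubling dimension~\cite{CPP19}. Several rounds with polynomially large communication give $2+\epsilon$ in general metrics~\cite{IM15,HZ23}. We comment on a stronger claim of~\cite{AG23} after Theorem~\ref{thm:five}. Our sampling step is the sample-and-prune method of~\cite{EIM11,KMVV15,IM15}. For the hard-budget problem, Kale~\cite{Kal19} stores light representatives of nearby points and obtains one-pass streaming factors of $17+\epsilon$ in polynomial time and $7+\epsilon$ by brute force. He also obtains $3+\epsilon$ in two passes for matroid center.

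{\bf Lower bounds.}
The closest result is due to Chiplunkar, Kale and Ramamoorthy~\cite{CKR20}. They prove, with no complexity assumption, that one round of small point summaries cannot beat the factor $4$ for ordinary $k$-center. We use their model, extended to several rounds, and their device of hiding special points among equidistant ones. Random layers that are exposed one per round are familiar from parallel search and adaptive optimization~\cite{KUW88,BS18}. Assadi and Khanna~\cite{AK18} prove round--communication trade-offs for distributed maximum coverage. For weighted $k$-center we know of no published lower bound above $3$ for two or more rounds, or above $4$ for one round.

\section{Preliminaries and notations}
{\bf The objective.}
An instance consists of a metric space $(V,d)$ with $n$ points, weights $w:V\to[0,1]$, an integer $1\le k<n$, and $\lambda\ge0$. Following~\cite{RAK23}, we seek a set $S$ of exactly $k$ points that minimizes
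\begin{equation}\label{eq:obj}
\rad(S)+\lambda w(S),\qquad\text{where }\rad(S)=\max_{v\in V}d(v,S)\text{ and } w(S)=\sum_{v\in S}w(v).
\end{equation}
We fix an optimal set $S^*$ and write $r^*=\rad(S^*)$. We assume that nonzero distances lie in a known range $[1,\Delta]$ with $\Delta=n^{O(1)}$. The hard instances have $\Delta\le13$.

\noindent{\bf Protocols.}
The points are partitioned arbitrarily among $m$ machines. In each round, the machines upload some of their points to a coordinator, which has no input points of its own. After every round but the last, the coordinator may broadcast anything it holds. After the last, it names $k$ points of $V$. A party can evaluate $d$ and $w$ only on points that it holds or has received. Messages may also carry unlimited ordinary data, such as names, weights and computed distances, but the name of a point does not allow anyone to evaluate distances to it. Algorithm~2 of~\cite{RAK23} is a one-round protocol in this sense.

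A protocol has \emph{exponent} $\alpha$ if, for some constant $c$, at most $B=O((km\log n)^c n^\alpha)$ points are uploaded per round. Protocols may be randomized and must achieve their factor with probability at least $2/3$ on every input. They run in polynomial time unless we say otherwise.

\noindent{\bf The query view.}
A $t$-round protocol can be simulated by a single algorithm that starts with the partition, all weights, and all distances within each machine. In round $j$ this algorithm names a set $U_j$ of at most $B$ points. If $j<t$, it receives $d$ on $U_j\times V$. If $j=t$, it receives $d$ on $U_t\times U_t$. Our lower bounds apply to all such algorithms.

\noindent{\bf Label Cover.}
An instance is a biregular bipartite graph on $X\cup Y$ with a map $\pi_{xy}:\Sigma\to\Sigma'$ for every edge. A labeling $\ell$ satisfies the edge $xy$ if $\pi_{xy}(\ell(x))=\ell(y)$. The only hardness result we import is the following consequence of the PCP and parallel repetition theorems~\cite{ALMSS98,Raz98}; see~\cite{Fei98} for the regular form. For every $\eta>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from 3-CNF formulas $\varphi$ to Label Cover instances over them. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction.

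\section{Weighted $k$-Center on one machine}
We begin with the sequential facts that both sides of the trade-off need. Given a threshold $\gamma$, call a set \emph{separated} if its pairwise distances exceed $2\gamma$. To \emph{pad} a set is to add the lightest remaining points of $V$ until it has size $k$.

\begin{lemma}\label{lem:pivot}
Let $\gamma\ge r^*$ and let $P$ be separated. Then $|P|\le k$. Suppose that each $p\in P$ is assigned a point $c(p)$ with
\begin{equation}\label{eq:light}
w(c(p))\le\min\{w(v):d(v,p)\le\gamma\}.
\end{equation}
Then padding $c(P)$ gives a set $S$ with $w(S)\le w(S^*)$.
\end{lemma}
\begin{proof}
Map each $p\in P$ to a nearest point of $S^*$. This map is injective because $P$ is separated, so $|P|\le k$. By~\eqref{eq:light}, we also get an injection from $c(P)$ to $S^*$ that does not decrease weights.

Fix $\theta\ge0$. We claim that $S$ has at most as many points of weight above $\theta$ as $S^*$ has. If no padding point has weight above $\theta$, this follows from the injection. Otherwise, $S$ contains every point of $V$ of weight at most $\theta$, and the claim follows from $|S|=|S^*|$. Integrating over $\theta$ proves the lemma.
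\end{proof}

For hardness we need set systems in which even a large majority of the sets fails to cover. Families of sets are indexed, so repetitions are allowed.

\begin{lemma}[after \cite{DGKR05}]\label{lem:cover}
For every integer $q\ge2$ there are $\delta(q)>0$ and a polynomial-time map from formulas $\varphi$ to set systems $(E,\F)$, with $E\neq\emptyset$ and $K=|\F|/q$ a positive integer, such that:
\begin{itemize}
\item if $\varphi$ is satisfiable, some $K$ sets cover $E$;
\item otherwise, any family of at most $(q-1)K$ sets leaves at least $\delta(q)|E|$ elements uncovered.
\end{itemize}
\end{lemma}
\begin{proof}
Put $b=q\ln(2q)$ and take the Label Cover instance for $\eta=1/(8q^2b^2)$. A \emph{wedge} is a triple $(y,x,x')$ in which $x$ and $x'$ are neighbors of $y$, possibly equal. For $A\subseteq[q]^\Sigma$ define the list
\[
\Lambda(A)=\{\sigma\in\Sigma: a(\sigma)\ne1\text{ for all }a\in A\}.
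\]
The sets are indexed by $X\times[q]^\Sigma$. The elements are the tuples $(y,x,x',A,A')$, where $(y,x,x')$ is a wedge and $A,A'\subseteq[q]^\Sigma$ satisfy
\[
\pi_{xy}(\Lambda(A))\cap\pi_{x'y}(\Lambda(A'))=\emptyset.
\]
Such an element belongs to the sets $(x,a)$ for $a\in A$ and $(x',a')$ for $a'\in A'$. Every wedge carries at least one element, since $\Lambda([q]^\Sigma)=\emptyset$, and at most $c_0=4^{q^{|\Sigma|}}$ elements.

If $\ell$ satisfies all edges, take the $K$ sets $(x,a)$ with $a(\ell(x))=1$. An uncovered element would have $\ell(x)\in\Lambda(A)$ and $\ell(x')\in\Lambda(A')$. This is impossible, because both labels project to $\ell(y)$.

Now let $\varphi$ be unsatisfiable, and take at most $(q-1)K$ sets. Let $A_x$ consist of those $a$ for which $(x,a)$ is not taken. Call $x$ \emph{rich} if $A_x$ has density at least $1/(2q)$ in $[q]^\Sigma$. The average density is at least $1/q$, so at least a $1/(2q)$ fraction of $X$ is rich. The density of $A_x$ is at most $(1-1/q)^{|\Lambda(A_x)|}$, so rich vertices have lists of size at most $b$. By biregularity and Cauchy--Schwarz, at least a $1/(4q^2)$ fraction of the wedges have two rich ends.

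Let $\theta$ be the fraction of wedges that have two rich ends whose projected lists intersect. Label each $x$ uniformly from its list. Independently, label each $y$ by choosing a uniform neighbor $x'$ and projecting a uniform member of its list. Use an arbitrary label when a list is empty. The expected fraction of satisfied edges is at least $\theta/b^2$, so $\theta\le1/(8q^2)$. Hence, for at least a $1/(8q^2)$ fraction of the wedges, $(y,x,x',A_x,A_{x'})$ is an element. All these elements are uncovered, so we may take $\delta(q)=1/(8q^2c_0)$.
\end{proof}

In our problem, candidate centers must themselves be covered. The next lemma arranges this by stacking two set systems.

\begin{lemma}[after \cite{CGH05}]\label{lem:graph}
For every integer $g\ge1$ there is a polynomial-time map from formulas $\varphi$ to pairs $(\Gamma,K_0)$, where $\Gamma$ is a graph with vertex weights in $[0,1]$, such that:
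\begin{itemize}
\item if $\varphi$ is satisfiable, there is a set $D$ of $K_0$ vertices with $w(D)=2/g$ such that every vertex, including those of $D$, has a neighbor in $D$;
\item otherwise, every vertex set of weight less than $1$ is at distance at least $3$ from some vertex.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q_1=4g$, $\delta=\delta(q_1)$ and $q_2=\lceil4g/\delta\rceil$. Apply Lemma~\ref{lem:cover} to $\varphi$ with $q_i$ to get $(E_i,\F_i)$ and $K_i$, for $i=1,2$. The graph has a root of weight $0$ and three layers:
\[
\begin{array}{lccc}
 & \text{top} & \text{middle} & \text{bottom}\\
\text{vertices} & \F_1\times\F_2 & E_1\times\F_2 & E_1\times E_2\\
\text{weight of each} & 1/(gK_1|\F_2|) & 1/(g|E_1|K_2) & 1.
\end{array}
\]
Join the root to every top vertex. Join $(f_1,f_2)$ to $(e_1,f_2)$ when $e_1\in f_1$, and join $(e_1,f_2)$ to $(e_1,e_2)$ when $e_2\in f_2$. Let $K_0=1+K_1|\F_2|+|E_1|K_2$. Given covers $C_i$ of size $K_i$, the set $D$ consisting of the root, $C_1\times\F_2$ and $E_1\times C_2$ has the required properties.

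Suppose that $\varphi$ is unsatisfiable and $w(T)<1$. Then $T$ has no bottom vertex, fewer than $gK_1|\F_2|$ top vertices, and less than a $g/q_2\le\delta/4$ fraction of the middle vertices. For at least half of the choices of $f_2$, it has at most $2gK_1\le(q_1-1)K_1$ vertices in $\F_1\times\{f_2\}$. By Lemma~\ref{lem:cover}, at least a $\delta/2$ fraction of the middle vertices therefore have no neighbor in $T$.

Call a middle vertex \emph{free} if it is neither in $T$ nor adjacent to $T$. The fraction of free vertices is at least $\delta/4\ge1/q_2$. So for some $e_1$, at most $(q_2-1)K_2$ sets $f_2$ give a vertex $(e_1,f_2)$ that is not free. These sets miss some element $e_2$. The vertex $(e_1,e_2)$ is outside $T$ and has only free neighbors, so its distance from $T$ is at least $3$.
\end{proof}

\section{Parallel algorithms}
Each algorithm finds a separated set of pivots and then applies Lemma~\ref{lem:pivot}. Its radius is the distance from a point to a pivot, plus the distance from that pivot to its center. In units of $\gamma$, the four factors arise as $4+3$, $4+1$, $3+1$ and $2+1$.

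The factor $4$ needs one further observation. A pivot discovered in the last round comes too late for the machines to search its neighborhood. We therefore accept such a pivot only if its whole neighborhood has already been uploaded.

In both algorithms, every machine also uploads its $k$ lightest points, which suffice for padding. A run is abandoned if it finds a separated set of more than $k$ points.

\begin{algorithm}[ht]
1. \textbf{Input:} a threshold $\gamma$ and a target factor $\rho\in\{7,5\}$.\\
2. Each machine scans its points by increasing weight, keeping a point if it is farther than $2\gamma$ from all those kept so far. It uploads the kept points.\\
3. Let $U$ be the union of the kept sets, and let $P$ be a maximal separated subset of $U$.\\
4. If $\rho=7$, let $c(p)$ be the lightest point of $U$ within $3\gamma$ of $p$, for each $p\in P$.\\
5. If $\rho=5$, broadcast $P$. In a second round, each machine uploads its lightest point within $\gamma$ of each $p\in P$, if it has one. Let $c(p)$ be the lightest of these.\\
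6. Pad $c(P)$ and output the result.
\caption{One or two rounds with small summaries.}\label{alg:small}
\end{algorithm}

\begin{algorithm}[ht]
1. \textbf{Input:} a threshold $\gamma$, an integer $t\ge2$ and a target factor $\rho\in\{4,3\}$.\\
2. Set $s=t$ if $\rho=4$, and $s=t-1$ if $\rho=3$. Set $\tau=(2k+3)\ln n$ and $P=\emptyset$. Call $v$ \emph{live} while $d(v,P)>2\gamma$. Abandon the run if a machine is ever due to upload more than $2\tau n^{1/s}$ live points as its sample in step 3 or its share of $A$ in step 4.\\
3. In round $j=1,\dots,t-1$, upload each live point independently with probability $\min\{1,\tau n^{j/s-1}\}$. Add sampled points to $P$ as long as it stays separated, and broadcast $P$.\\
4. In round $t$, find $c(p)$ for every $p\in P$ as in step 5 of Algorithm~\ref{alg:small}. Also upload the set $A$ of all live points.\\
5. Let $P'$ be a maximal separated subset of $\{v\in A:d(v,P)>3\gamma\}$. For $p\in P'$, let $c(p)$ be the lightest point of $A$ within $\gamma$ of $p$.\\
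6. Pad $c(P\cup P')$ and output the result.
\caption{$t$ rounds with sampling.}\label{alg:sample}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all fixed $t\ge1$, $\alpha\in[0,1)$ and $\epsilon>0$, there is a protocol with at most $t$ rounds and exponent $\alpha$ that approximates~\eqref{eq:obj} within $\rho(t,\alpha)+\epsilon$.
\end{theorem}
\begin{proof}
We first show that every completed run, whatever its threshold, has separated pivots, satisfies~\eqref{eq:light}, and has radius at most $\rho\gamma$.

In Algorithm~\ref{alg:small}, every $v\in V$ has a point $u\in U$ with $d(u,v)\le2\gamma$ and $w(u)\le w(v)$. Thus $d(v,P)\le4\gamma$, which gives both radius bounds. If $d(v,p)\le\gamma$, then $d(u,p)\le3\gamma$, which proves~\eqref{eq:light} for step 4. For step 5 it is immediate.

In Algorithm~\ref{alg:sample}, the set $P\cup P'$ is separated. A point within $\gamma$ of some $p\in P'$ is farther than $2\gamma$ from $P$, so it lies in $A$. This proves~\eqref{eq:light}. Every point is within $3\gamma$ of $P$ or within $2\gamma$ of $P'$, so the radius is at most $4\gamma$. If $s=t-1$, the sampling probability in round $t-1$ is $1$. In that case $A$ is empty and the radius is at most $3\gamma$.

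Now let $\gamma\ge r^*$. By Lemma~\ref{lem:pivot}, no separated set is too large, and a completed run has weight at most $w(S^*)$. It remains to bound the uploads of Algorithm~\ref{alg:sample}. Condition on the history before round $j<t$. For each of the at most $n^{2k}$ sets $T$ with $|T|\le k$, consider the live points farther than $2\gamma$ from $T$. If there are more than $n^{1-j/s}$ of them, the sample misses them all with probability at most $e^{-\tau}$. When $T$ is the updated set $P$, the sample does miss them all. So, except with probability $n^{-3}$, at most $n^{1-j/s}$ points stay live after round $j$.

Given this bound for the preceding round, each sample has expected size at most $\tau n^{1/s}$. By the Chernoff bound, its size exceeds $2\tau n^{1/s}$ with probability at most $1/n$. The bound for $j=t-1$ also gives $|A|\le n^{1/s}$. The run therefore completes with probability $1-O(t/n)$. For bounded $n$ we simply upload everything.

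Finally, run the thresholds $\gamma=(1+\epsilon/7)^i$ in parallel, from $1$ up to the first that is at least $\Delta$. Among the completed runs, return the output $S$ that minimizes $\rho\gamma+\lambda w(S)$. This quantity is an upper bound on its cost. Comparing with the smallest threshold $\gamma\ge r^*$ shows that the cost is at most $(\rho+\epsilon)r^*+\lambda w(S^*)$.
\end{proof}

\noindent{\bf Complexity.}
There are $O(\epsilon^{-1}\log n)$ thresholds. For each threshold and round, a machine uploads at most $2k$ points in Algorithm~\ref{alg:small} and $O(kn^{1/s}\log n)$ points in Algorithm~\ref{alg:sample}. The exponents for the factors $7,5,4,3$ are thus $0$, $0$, $1/t$ and $1/(t-1)$.

\section{Lower bounds}
Fix $\epsilon\in(0,1)$ and a protocol with factor $\rho-\epsilon$, where $\rho\in\{3,4,5,7\}$. Set $\lambda=\rho$ and $\beta=\epsilon/50$. Call a set $S$ \emph{good} if $\rad(S)<\rho$ and $w(S)<1$. Since $(\rho-\epsilon)(1+\rho\beta)<\rho$, we have:
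\begin{quote}
($\ast$) If some set of $k$ points has radius at most $1$ and weight at most $\beta$, then the protocol returns a good set with probability at least $2/3$.
\end{quote}
Each proof below gives a randomized polynomial-time procedure that, for satisfiable $\varphi$, produces a certain object with constant probability. The object can be checked in polynomial time and does not exist when $\varphi$ is unsatisfiable. This puts 3SAT in RP.

For a graph $\Gamma$, let $h$ be its shortest-path metric truncated at $7$, so that different components are at distance $7$. Applying ($\ast$) to the metric $h$ of Lemma~\ref{lem:graph}, with $g\ge2/\beta$ and $k=K_0$, already gives the sequential bound of $3$. The larger bounds use the following construction.

\medskip\noindent{\bf Colored blow-ups.}
Replace each vertex $a$ of a weighted graph $\Gamma$ by a \emph{block} $V_a$ of $N$ points of weight $w(a)$, and give each block its own machine. Give every point $u$ a color $\chi(u)$. The colors carry an integer-valued metric $\kappa$, and any two colors that occur in one block must be at distance at most $1$. Unless we say otherwise, distinct colors are at distance exactly $1$. For distinct points $u\in V_a$ and $v\in V_b$, let
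\begin{equation}\label{eq:metric}
d(u,v)=\begin{cases}2&\text{if }a=b,\\ h(a,b)+2\kappa(\chi(u),\chi(v))&\text{if }a\ne b.\end{cases}
\end{equation}
This is the integer-valued pseudometric $h+2\kappa$ with every zero between distinct points replaced by $2$. The replacement preserves the triangle inequality, because two nonzero distances sum to at least $2$. So $d$ is a metric. A machine's own weights and distances say nothing about the colors.

\medskip\noindent{\bf Ranks and levels.}
Let $N=M^L$. In each block, independently, assign the \emph{ranks} $1,\dots,N$ to the points by a uniformly random bijection. A point has \emph{level} $j\in[L]$ if its rank lies in $(M^{L-j},M^{L-j+1}]$. The point of rank $1$ has level $L+1$ and is called the \emph{tip} of its block. For $j\in[L]$, a $1/M$ fraction of the points of level at least $j$ have level greater than $j$.

In every application, $L$ is a constant with $\alpha L<1$, while $k$ and $m$ are polynomial in $|\varphi|$ and do not depend on $M$. As $n=mM^L$, we have $B\le\mathrm{poly}(|\varphi|)(\log M)^cM^{\alpha L}$. We can therefore choose $M=\mathrm{poly}(|\varphi|)$ with
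\begin{equation}\label{eq:M}
M\ge20(tB+k).
\end{equation}

\noindent{\bf Mock runs.}
Given functions $d_1,\dots,d_t$ on $V\times V$, the \emph{mock run} executes the protocol in the query view, but answers round $j$ using $d_j$. These answers need not come from a valid instance. If the run violates its bound on time, uploads or output size, we stop it and return the empty set. We write $\hat S$ for its output.

\begin{lemma}\label{lem:mock}
Consider a random colored blow-up of a fixed graph, where~\eqref{eq:M} holds. Let $I_0,\dots,I_{t-1}$ be random variables, each determining the preceding ones, with $I_0$ constant. Let $H_1,\dots,H_t\subseteq V$ be random sets. Suppose that all of these are independent of the protocol's coins, and that:
\begin{enumerate}
\item[(a)] $\Pr[u\in H_j\mid I_{j-1}]\le1/M$ for all $u\in V$ and $j\in[t]$;
\item[(b)] for $j<t$, the function $d_j$ is determined by $I_j$ and agrees with $d$ on $(V\setminus H_j)\times V$;
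\item[(c)] the function $d_t$ is determined by $I_{t-1}$ and agrees with $d$ on $(V\setminus H_t)\times(V\setminus H_t)$.
\end{enumerate}
Then, with probability at least $19/20$, the set $\hat S$ avoids $H_t$ and equals the output of the real run with the same coins.
\end{lemma}
\begin{proof}
The set $\hat U_j$ named in round $j$ of the mock run is determined by the coins and $I_{j-1}$. By (a), it meets $H_j$ with probability at most $B/M$. The set $\hat S$ is determined by the coins and $I_{t-1}$, so it meets $H_t$ with probability at most $k/M$. By~\eqref{eq:M}, with probability at least $19/20$ none of these events occurs. In that case, induction on $j$ using (b) and (c) shows that the two runs name the same sets and receive the same answers.
\end{proof}

When the hypothesis of ($\ast$) holds as well, it follows that
\begin{equation}\label{eq:success}
\Pr[\hat S\text{ is good for }d\text{ and avoids }H_t]\ge 2/3-1/20>3/5.
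\end{equation}

\medskip\noindent{\bf The factor 5.}
We first color the points by their levels. A round exposes only one level, so the protocol never finds the tips. Their distance from its output is then two more than the corresponding distance in the graph.

\begin{theorem}\label{thm:five}
Let $t\ge2$ and $\alpha<1/t$. Unless $\mathrm{NP}=\mathrm{RP}$, no $t$-round protocol with exponent $\alpha$ has factor $5-\epsilon$.
\end{theorem}
\begin{proof}
Take $(\Gamma,K_0)$ from Lemma~\ref{lem:graph} with $g\ge2(t+1)/\beta$. Let $L=t$ and $k=(t+1)K_0$, and let $\chi(u)$ be the level of $u$. Suppose that $\varphi$ is satisfiable. Choose one point of each color from each block $V_a$ with $a\in D$. Every vertex has a neighbor in $D$, so these $k$ points have radius $1$. Their weight is $2(t+1)/g\le\beta$.

Let $I_j$ list the points of level at most $j$ together with their ranks, and let $H_j$ be the set of points of level greater than $j$. Given $I_{j-1}$, a listed point is outside $H_j$, and an unlisted point has a uniform rank in $[M^{L-j+1}]$. This proves (a).

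For $j<t$, define $d_j$ by~\eqref{eq:metric} using the coloring $\chi_j=\min\{\chi,j+1\}$, which is determined by $I_j$. Each of the colors $1,\dots,j$ has the same points under $\chi_j$ as under $\chi$, which proves (b). Taking $d_t=d_{t-1}$ gives (c), because $\chi_{t-1}$ and $\chi$ agree outside $H_t$.

Suppose that the event in~\eqref{eq:success} occurs, and let $T$ be the set of vertices whose blocks meet $\hat S$. Then $w(T)\le w(\hat S)<1$. No point of $\hat S$ has color $t+1$, so the tip of any block $V_a$ is at distance exactly $h(a,T)+2$ from $\hat S$. This is less than $5$, and hence every vertex of $\Gamma$ is within distance $2$ of $T$. By Lemma~\ref{lem:graph}, such a set $T$ certifies that $\varphi$ is satisfiable.
\end{proof}

The hiding part of this proof needs no bound on running time. If $\Gamma$ is an unweighted star with more than $k=2(t+1)$ vertices, the optimal radius is $1$, while any $k$ points that avoid the tips have radius at least $3$. So even ordinary $k$-center has no factor below $3$ when $\alpha<1/t$. In particular, the factor $2$ that the preprint~\cite{AG23} states for a constant number of rounds and $O(k^2m)$ uploaded points cannot hold in this model.

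\medskip\noindent{\bf The factor 4.}
For $\alpha$ close to $1/(t-1)$ we can afford only $L=t-1$, and then the protocol can collect the tips in its last round. We let it find the tips that it has to serve, but we hide their optimal centers for one more round, without using larger blocks.

These centers are placed in \emph{shadow} blocks. Each level of a shadow block shares its color with only one outside point, its \emph{anchor}. Uploading a point of that level exposes the anchor but not the rest of the level. The level itself is exposed only when the anchor is uploaded, one round later.

\begin{theorem}\label{thm:four}
Let $t\ge2$ and $\alpha<1/(t-1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no $t$-round protocol with exponent $\alpha$ has factor $4-\epsilon$.
\end{theorem}
\begin{proof}
Fix an integer $g\ge t/\beta$, and take $(E,\F)$ and $K$ from Lemma~\ref{lem:cover} with $q=g+1$. The graph $\Gamma$ consists of:
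\begin{itemize}
\item a vertex $e$ of weight $1$ for each element;
\item a vertex $f$ and a shadow vertex $f'$ for each set, both of weight $1/(gK)$ and both adjacent to all $e\in f$;
\item a vertex $o$ of weight $0$, adjacent to every non-shadow set vertex $f$;
\item for each $f\in\F$ and $i\in[t-1]$, a vertex $z_{f,i}$ of weight $0$, adjacent to $o$ and $f'$.
\end{itemize}
Let $L=t-1$, so that tips have level $t$, and let $k=(t-1)(K+1+|\F|)+K$.

\emph{The coloring.} Suppose that $\varphi$ is satisfiable, and fix a cover $C$ of size $K$. A point of level $\ell$ gets the color $(f,\min\{\ell,t-1\})$ if it lies in a shadow block $V_{f'}$, and the color $\min\{\ell,t-1\}$ otherwise. There are two exceptions:
\begin{itemize}
\item the tip of $V_{z_{f,i}}$ gets the color $(f,i)$, and we call it an anchor of index $i$;
\item the tips of the blocks $V_e$ for $e\in E$, and of the blocks $V_{f'}$ for $f\in C$, get a new color $\star$.
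\end{itemize}

\emph{A cheap solution.} For each $i\in[t-1]$, choose one point of color $i$ from $V_o$ and from each $V_f$ with $f\in C$. These serve all points of color $i$ within distance $1$. Choose all the anchors, which serve the colors $(f,i)$. Finally, choose the tips of $V_{f'}$ for $f\in C$, which serve the color $\star$. This gives $k$ points of radius $1$ and weight $tK/(gK)\le\beta$.

\emph{What stays hidden.} For $0\le j\le t-1$, let $I_j$ list the following points together with their ranks:
\begin{itemize}
\item the points of level at most $j$ outside the shadow blocks;
\item the points of level at most $j-1$ inside the shadow blocks;
\item the anchors of index at most $j$.
\end{itemize}
For $j<t$, let $H_j$ consist of the points of level greater than $j$, except for the anchors of index less than $j$. Let $H_t$ consist of the tips of all shadow blocks.

We check (a), first for $j<t$. No point listed by $I_{j-1}$ is in $H_j$. Given $I_{j-1}$, the rank of an unlisted point is uniform on $\{1,\dots,R\}$ or on $\{2,\dots,R\}$, for some $R\ge M^{L-j+1}$. Membership in $H_j$ requires rank at most $M^{L-j}$, which has probability at most $1/M$. For $j=t$, note that $I_{t-1}$ leaves exactly $M$ points of each shadow block unlisted, and each of them is equally likely to be the tip.

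\emph{The mock answers.} For $1\le j\le t-1$, define a coloring $\chi_j$ as follows. A point of level $\ell$ in $V_{f'}$ gets the color $(f,\min\{\ell,j\})$. Outside the shadow blocks, the points listed by $I_j$ keep their true colors. The other points outside the shadow blocks get one new dummy color if $j<t-1$, and keep their true colors if $j=t-1$. In the latter case they are all tips. Thus $\chi_j$ can be computed from $I_j$, \emph{without knowing $C$}. Define $d_j$ by~\eqref{eq:metric} using $\chi_j$, and put $d_t=d_{t-1}$.

To check (b), let $j<t$ and $u\notin H_j$. Then $\chi_j(u)=\chi(u)$. We must show that, outside the block of $u$, the same points have this color under $\chi_j$ and under $\chi$. There are three cases.
\begin{itemize}
\item The color of $u$ is a number $i\le j$. If $j<t-1$, both colorings give this color exactly to the non-shadow points of level $i$. If $j=t-1$, they agree on all non-shadow points.
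\item The point $u$ lies in $V_{f'}$ and has color $(f,i)$ with $i\le j$. Under both colorings, the only point outside $V_{f'}$ with this color is the anchor in $V_{z_{f,i}}$.
\item The point $u$ is an anchor of color $(f,i)$ with $i<j$. Since $i<j\le t-1$, under both colorings the other points of this color are exactly the points of level $i$ in $V_{f'}$.
\end{itemize}
Condition (c) holds because $\chi_{t-1}$ and $\chi$ agree outside $H_t$. Hence~\eqref{eq:success} applies, and the mock run can be carried out in polynomial time from $\varphi$ alone.

\emph{Extracting a cover.} Suppose that $\hat S$ is good and avoids $H_t$. As $w(\hat S)<1$, it meets no element block, and it has fewer than $gK$ points in the blocks $V_f$ and $V_{f'}$ together. In particular, it has no point of color $\star$. For each $e\in E$, the tip of $V_e$ is at distance less than $4$ from some point of $\hat S$. If that point lies in $V_a$, then $h(e,a)+2<4$, so $a$ is $f$ or $f'$ for a set $f$ that contains $e$. The sets $f$ for which $\hat S$ meets $V_f\cup V_{f'}$ therefore form a cover of size less than $gK=(q-1)K$. By Lemma~\ref{lem:cover}, this certifies that $\varphi$ is satisfiable.
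\end{proof}

\medskip\noindent{\bf A single round.}
Without a broadcast, a point that is not uploaded is never compared with a point on another machine. This allows us to arrange the colors along a line, so that several displacements add up.

\begin{theorem}\label{thm:seven}
Let $\alpha<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no one-round protocol with exponent $\alpha$ has factor $7-\epsilon$.
\end{theorem}
\begin{proof}
Fix an integer $g\ge2/\beta$, take $(E,\F)$ and $K$ from Lemma~\ref{lem:cover} with $q=10g+1$, and put $R=10g|E|$. Form a bipartite graph on $E\cup\F\cup\{o,o'\}$ with the edges $ef$ for $e\in f$, the edges $fo$ for all $f$, and the edge $oo'$. Elements have weight $1/(g|E|)$, sets have weight $1/(gRK)$, and $o,o'$ have weight $0$. Let $\Gamma$ consist of $R$ disjoint copies of this graph. Let $L=1$ and $k=R(K+3)+|E|$.

The colors are $0,1,2,3$, with $\kappa(i,j)=|i-j|$. The default color is $0$ in the blocks $V_o$ and $V_{o'}$, it is $1$ in set blocks, and it is $2$ in element blocks. Suppose that $C$ is a cover of size $K$, and choose a copy $J$ uniformly at random. In every copy, raise by one the colors of the tips of $V_o$ and of $V_f$ for $f\in C$. In copy $J$, also raise the tips of all element blocks.

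Choose all raised points, and one point of color $0$ from each block $V_o$ and $V_{o'}$. The chosen points of color $0$ serve the color $0$, the tips of the blocks $V_o$ serve the color $1$, and the raised tips of the set blocks serve the color $2$. All points of color $3$ are chosen. So these $k$ points have radius $1$, and their weight is $2/g\le\beta$.

Let $H_1$ be the set of all tips, and define $d_1$ using the default colors. Lemma~\ref{lem:mock} applies, and the mock run depends on neither $C$ nor $J$. Call a copy \emph{crowded} if $\hat S$ has a point in one of its element blocks, or at least $10gK$ points in its set blocks. If $w(\hat S)<1$, each of these conditions holds for at most $R/10$ copies. By~\eqref{eq:success}, with probability at least $3/5-1/5$ the set $\hat S$ is good, it contains no tip, and $J$ is not crowded.

In that event, consider the tip of a block $V_e$ in copy $J$, which has color $3$. Its distance is at least $7$ from the other copies, and at least $8$ from the points of color $0$ in its own copy. Its distance from the default points of $V_f$ in its own copy is $h(e,f)+4$, which is at least $7$ unless $e\in f$. Since $\rad(\hat S)<7$, the sets whose blocks meet $\hat S$ in copy $J$ cover $E$. There are fewer than $10gK=(q-1)K$ of them, so they certify that $\varphi$ is satisfiable.
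\end{proof}

\medskip\noindent{\bf The factor 14.}
We close with a caveat about the earlier parallel guarantee. The sequential routine of~\cite{RAK23} starts from a lightest point and repeats the following step until it has $k$ points. If some point is farther than $3\gamma$ from the current set, it takes the lightest such point and adds the lightest point within $\gamma$ of it. Otherwise it adds the lightest unused point. Their Algorithm~2 runs this routine on each machine and then on the union of the outputs, with the same $\gamma$. The proof of their Theorem~2 in effect uses $4\gamma$ in the second call, and some change of this kind is necessary.

\begin{proposition}
For every integer $\ell\ge2$ there is a two-machine instance on which Algorithm~2 of~\cite{RAK23}, with the same threshold in both stages, has factor at least $\ell/2$ for every $\gamma\ge0$.
\end{proposition}
\begin{proof}
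Let $k=\ell+1$ and $\lambda=\ell$. Take $2k$ \emph{decoys} of weight $0$, joined pairwise by edges of length $1$. For $i\in[\ell]$, join a point $c_i$ of weight $1/\ell^2$ to every decoy by an edge of length $i$, and join a point $x_i$ of weight $1$ to $c_i$ by an edge of length $1$. Use the shortest-path metric. One decoy together with all the $c_i$ has cost $2$. Each machine holds $k$ decoys. The first also holds all the $c_i$, and the second all the $x_i$.

If $3\gamma<1$ or $3\gamma\ge\ell+1$, only decoys are selected, and the radius is $\ell+1$. Otherwise let $i=\lfloor3\gamma\rfloor$. Apart from decoys, the first machine returns the $c_j$ with $j>i$, and the second returns the $x_j$ with $j\ge i$. The final call selects a decoy and then the $c_j$ with $j>i$, which makes fewer than $k$ points. The only received point still farther than $3\gamma$ from them is $x_i$, and no other received point is within $\gamma$ of it. So $x_i$ is selected, and the cost is at least $\ell$.
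\end{proof}

\section{Discussion}
For every exponent $\alpha\in(0,1)$, recovering the sequential factor takes exactly $\lceil1/\alpha\rceil+1$ rounds, unless $\mathrm{NP}=\mathrm{RP}$. With one round fewer the best factor is $4$, and with any smaller number $t\ge2$ it is $5$. The hard instances separate weight $\beta$ from weight $1$ for an arbitrarily small constant $\beta$. The same lower bounds therefore hold when the weight term is replaced by a hard budget, even if the budget may be exceeded by any constant factor.

Our lower bounds concern general metrics accessed through points, arbitrary weights, and worst-case partitions over a growing number of machines. They leave open whether smaller factors are possible for Euclidean embeddings, for random partitions, or for margin scores that vary smoothly with the embedding.

\end{document}
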